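\documentclass[leqno,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}[1]{{\updownarrow}#1{\updownarrow}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The reversed Skorohod problem - a pathwise duality for multivalued
backward stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
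Once its martingale part is fixed, a backward stochastic differential equation
driven by a maximal monotone operator becomes a deterministic Skorohod problem
in reversed time. For operators on a Hilbert space whose domain is bounded and
has interior points, we show that the failure of this pathwise solution to be
adapted is measured by a strongly monotone operator on martingales. Its only
zero is the true martingale. This gives a Galerkin method that needs neither
conditional expectations nor an order structure. Its error is bounded by the
power $3/5$ of the best approximation error, and the exponent $3/5$ is optimal.
For reflection in a polytope of any dimension the bound is linear, with a
constant that depends only on the normals. For the Euclidean ball no linear
bound holds.
\end{abstract}

\section{Preliminaries. Notations}

Let $A$ be a maximal monotone operator on a real separable Hilbert space $\HH$.
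R\u{a}\c{s}canu \& Rotenstein \cite{RR} use the Fitzpatrick function to attach
convex functionals to problems of the following two kinds:

\begin{itemize}
\item \textit{generalized Skorohod problem}
\begin{equation}\label{gsp}
dx(t)+A(x(t))(dt)\ni dm(t),\qquad x(0)=x_0;
\end{equation}
\item \textit{backward stochastic equation}
\begin{equation}\label{bsde}
-dY_t+A(Y_t)(dt)\ni dS_t-dM_t,\qquad Y_T=\xi.
\end{equation}
\end{itemize}

\noindent The unknowns in (\ref{bsde}) are an adapted process $Y$ and a
martingale $M=\int Z\,dB$. The input $S$ is a given adapted process, and $S=0$
is the case of \cite[Section 2.3]{RR}.

In \cite{RR} the two problems are treated separately. However, for an arbitrary
trial martingale $M$, equation (\ref{bsde}) is just (\ref{gsp}) read from $T$
to $0$. Its solution $Y^M$ can be computed on each path separately, and in
general it depends on the future. We ask: \textit{can the true martingale $M^*$
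be recovered from these deterministic problems, and how accurately, if only a
given linear space $\V$ of trial martingales is available?}

Pathwise methods are well known in optimal stopping, where $Y^M$ is a maximum
over future times. They go back to Davis \& Karatzas \cite{DK}, Rogers
\cite{Ro} and Haugh \& Kogan \cite{HK}, and they express the value as the
minimum of $\E Y_0^M$. The minimizer is not unique. Schoenmakers, Zhang \&
Huang \cite{SZH} and Belomestny \& Schoenmakers \cite{BS} select good
minimizers by variance reduction and by randomization. Bender, G\"artner \&
Schweizer \cite{BGS} obtain pathwise upper and lower bounds for more general
dynamic programming equations. The work closest to ours is that of Alfonsi,
Kebaier \& Lelong \cite{AKL}. They compute the martingale of a Bermudan option
by backward least squares, and their normal equations are a scalar, discrete
time counterpart of (\ref{intro}) below. Their error bound
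\cite[Proposition 2.1]{AKL} grows exponentially with the number of dates. These
approaches rest on the order of the real line or on an induction over finitely
many dates, and neither is available for (\ref{bsde}).

Our answer is the following. The process $R^M:=Y^M+S-M$ has bounded variation,
so it can be integrated pathwise against a continuous martingale. There is
exactly one $M=M_\V\in\V$ such that
\begin{equation}\label{intro}
\E\int_0^T\ip{R^M_t}{d\Phi_t}=0,\quad\forall\,\Phi\in\V
\end{equation}
(for unbounded $\Phi$ the left side is defined by continuity). If $\V$ contains
all square integrable martingales, then $M_\V=M^*$. In general
\[
\|M_\V-M^*\|\le C\dist(M^*,\V)^{3/5},
\]
and no larger exponent is possible (Theorems \ref{t-gal} and \ref{t-sharp}).
The exponent becomes $1$ for reflection in a polytope of $\R^d$ and, more
generally, for potentials that are finite sums of convex functions of one
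linear form (Theorem \ref{t-poly}). The constant is then independent of $T$,
$\xi$ and $S$. The linear bound fails for the unit ball of $\R^3$.

We assume that $Dom(A)$ is bounded and has interior points. Existence for
(\ref{bsde}) is classical for subdifferentials and absolutely continuous inputs
(Gegout-Petit \& Pardoux \cite{GP}, Pardoux \& R\u{a}\c{s}canu \cite{PR}). Here
it comes out along the way, with a multivalued term of bounded variation. We do
not claim for this term the square integrable density asked for in \cite{RR}.

The rest of this section collects the deterministic and probabilistic tools.
Section 2 treats general operators, and Section 3 is devoted to the polyhedral
case.

\subsection{On the generalized Skorohod problem}

We write $\|x\|_T$ for the supremum norm, $\tv{k}_{I}$ for the total variation
on an interval $I$, $\tv{k}_t:=\tv{k}_{[0,t]}$, and
$\osc_Ix:=\sup_{s,t\in I}|x_t-x_s|$. If $R$ and $\Phi$ are continuous and $R$
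has bounded variation, then
\[
\int_s^t\ip{R}{d\Phi}:=\ip{R_t}{\Phi_t-\Phi_s}-\int_s^t\ip{\Phi-\Phi_s}{dR}
\]
satisfies
\begin{equation}\label{stj}
\Big|\int_s^t\ip{R}{d\Phi}\Big|\le\big(|R_t|+\tv{R}_{[s,t]}\big)\osc_{[s,t]}\Phi.
\end{equation}

A monotone operator is locally bounded in the interior of its domain. Hence, if
$int(Dom(A))\neq\emptyset$, we may assume after a translation that, for some
$r_0,a_0>0$,
\begin{equation}\label{ball}
\bar B(0,r_0)\subset int(Dom(A)),\qquad |z^*|\le a_0\ \text{ if }|z|\le r_0,\ z^*\in A(z).
\end{equation}
Let $\mathcal{A}$ be the set of pairs of continuous functions
$x:[0,T]\to\overline{Dom(A)}$ and $k:[0,T]\to\HH$ such that $k(0)=0$,
$\tv{k}_T<\infty$ and
\[
\int_s^t\ip{x(r)-z}{dk(r)-z^*dr}\ge0,\quad\forall\,(z,z^*)\in A,\ \forall\,s\le t.
\]

\begin{theorem}[{see \cite[Sections 1.1 and 2.1]{RR} and C\'epa \cite{C}}]\label{t-gsp}
Assume (\ref{ball}). For $x_0\in\overline{Dom(A)}$ and continuous $m$ with
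$m(0)=0$, there is a unique $(x,k)=\mathcal{GSP}(A;x_0,m)\in\mathcal{A}$ such
that $x+k=x_0+m$. It depends continuously on $(x_0,m)$ in the uniform norm.
Moreover, for $(x,k),(\hat x,\hat k)\in\mathcal{A}$, as measures on $[0,T]$,
\begin{equation}\label{mon}
\ip{x-\hat x}{dk-d\hat k}\ge0,\qquad
r_0\,d\tv{k}_t\le\ip{x}{dk}+a_0(r_0+|x|)\,dt.
\end{equation}
\end{theorem}

We need the estimates of \cite{RR} in the following form.

\begin{proposition}\label{p-det}
Assume (\ref{ball}) and let $(x,k)=\mathcal{GSP}(A;x_0,m)$.
\begin{itemize}
\item[$(a)$] If $b$ is continuous, of bounded variation, and
$\|m-b\|_T\le\frac34r_0$, then, with $C=C(T,r_0,a_0)$,
\[
\|x\|_T\le C(1+|x_0|+\tv{b}_T),\qquad
\tv{k}_T\le C(1+\|x\|_T)(1+|x_0|+\tv{b}_T).
\]
\item[$(b)$] Let $A^\eps$ be everywhere defined maximal monotone operators that
satisfy (\ref{ball}) uniformly in $\eps$ and whose resolvents converge
pointwise to those of $A$. Then $\mathcal{GSP}(A^\eps;x_0,m)\to(x,k)$
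uniformly.
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$ The function $w:=x-(m-b)=x_0+b-k$ has bounded variation, and
$\frac12d|w|^2=\ip{w}{db}-\ip{x}{dk}+\ip{m-b}{dk}$. By (\ref{mon}),
\[
\tfrac12|w(t)|^2+\tfrac{r_0}4\tv{k}_t\le\tfrac12(|x_0|+r_0)^2
+\|w\|_T\tv{b}_T+a_0T(2r_0+\|w\|_T),
\]
which gives both bounds.

$(b)$ For $m\in C^1$ this is \cite[Theorem 3.16]{B}. For a fixed operator and a
fixed $x_0$, the first inequality in (\ref{mon}) gives
$\|k-\hat k\|_T^2\le2\|m-\hat m\|_T(\tv{k}_T+\tv{\hat k}_T)$. By $(a)$ the
variations are bounded uniformly in $\eps$ and in $\hat m$ close to $m$. The
general case follows by approximating $m$.
\end{proof}

\subsection{Stochastic framework}

Let $\{\F_t\}$ be the augmented natural filtration of a possibly cylindrical
Wiener process $B$, with $\F=\F_T$. All martingales are then continuous. We
denote by $\M^p$ the space of $\HH$-valued martingales with $M_0=0$ and
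$M_T\in L^p$. The space $\M^2$ is a Hilbert space for
$(M,N):=\E\ip{M_T}{N_T}$. Its norm is written $\|\cdot\|$, and its bounded
elements are dense.

Processes are measurable, but \textit{not adapted unless we say so}. If $X$ is
continuous and $\E\|X\|_T<\infty$, then $\bar X$ denotes its optional
projection, so that $\bar X_\sigma=\E[X_\sigma|\F_\sigma]$ for every stopping
time $\sigma\le T$. The process $\bar X$ is continuous: this is clear for
polygonal $X$, and follows in general from Doob's inequality. If $X$ is bounded
and $L$ is continuous, adapted and of integrable variation, then
$\E\int_0^T\ip{X-\bar X}{dL}=0$.

If $K$ is continuous, $K_0=0$ and $\E\tv{K}_T<\infty$, then $\tilde K$ denotes
its dual predictable projection. This is the continuous adapted process of
integrable variation, null at $0$, such that
\begin{equation}\label{dual}
\E\int_0^T\ip{U}{d\tilde K}=\E\int_0^T\ip{U}{dK}
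\quad\text{for all bounded predictable }U.
\end{equation}
See \cite[Chapter VI]{DM} for the scalar case. In general, put
$V_t=\tv{K}_t$ and $d\tilde K=g\,d\tilde V$, where $g$ is the conditional
expectation of $dK/dV$ on the predictable $\sigma$-field under the finite
measure $dV_t\,d\mathbb{P}$.

For $N\in\M^2$ let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after
$\tau_i$ at which $|N-N_{\tau_i}|=r_0/8$. Let $\nu(N)$ be the number of
$i\ge1$ with $\tau_i\le T$. The polygonal interpolation of $N$ at these times,
kept constant after the last one, lies within $r_0/4$ of $N$ and has length
$\nu(N)r_0/8$. The orthogonality of increments and Burkholder's inequality give
\begin{equation}\label{nu}
\E\,\nu(N)\le C\|N\|^2,\qquad \E\,\nu(N)^3\le C\,\E|N_T|^6.
\end{equation}

We shall also use the Browder--Minty theorem \cite[Chapter 26]{Z}. An
everywhere defined, strongly monotone operator on a separable Hilbert space
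which is weakly continuous along segments is bijective. It maps strongly
convergent sequences to weakly convergent ones.

\section{Reversed Skorohod problem approach}

\subsection{A monotone operator on martingales}

From now on we assume
\[
(H):\ \left\{
\begin{array}{rl}
(i) & A\text{ is maximal monotone, (\ref{ball}) holds, }Dom(A)\text{ is bounded},\smallskip\\
(ii) & \xi\text{ is }\F_T\text{-measurable with values in }\overline{Dom(A)},\smallskip\\
(iii) & S=S'+S''\text{, with }S',S''\text{ continuous, adapted, null at }0,\smallskip\\
 & \E\tv{S'}_T^3<\infty\text{ and }\|S''\|_T\le r_0/4.
\end{array}\right.
\]
Condition $(iii)$ holds for $S=\int_0^\cdot H_tdt$ if
$\int_0^T|H_t|dt\in L^3$. It also holds if a H\"older seminorm of $S$ has all
its moments: take for $S''$ the reflection of $S$ in $\bar B(0,r_0/4)$ and use
Proposition \ref{p-det}$(a)$. In this section $C$ denotes constants that depend
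only on $T$, $r_0$, $a_0$, the diameter of $Dom(A)$ and $\E\tv{S'}_T^3$.

\begin{definition}
For $M\in\M^2$, let $(Y^M,K^M)$ be the unique process with paths in
$\mathcal{A}$ such that
\begin{equation}\label{rev}
Y^M_t+K^M_T-K^M_t=\xi+(S_T-S_t)-(M_T-M_t),\quad t\in[0,T].
\end{equation}
It is given by Theorem \ref{t-gsp} after the substitution $t\mapsto T-t$. Put
\[
R^M:=Y^M+S-M=Y^M_0+K^M.
\]
We call $(Y^M,K^M,M)$ a solution of (\ref{bsde}) if $Y^M$, and hence $K^M$, is
adapted.
\end{definition}

Since $Y^M$ is bounded, Proposition \ref{p-det}$(a)$ gives, for $M,N\in\M^2$
and $|s|\le1$,
\begin{equation}\label{var}
\tv{K^{M+sN}}_T\le C\big(\Gamma_M+\nu(N)\big),\qquad
\Gamma_M:=1+\tv{S'}_T+\nu(M).
\end{equation}

\begin{proposition}\label{p-id}
Let $M,M'\in\M^2$.
\begin{itemize}
\item[$(a)$] There is a unique $\Theta M\in\M^2$ such that
\[
(\Theta M,\Phi)=-\E\int_0^T\ip{R^M}{d\Phi}\quad\text{for all bounded }\Phi\in\M^2.
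\]
\item[$(b)$] Let $D=Y^M-\bar Y^M$. For every $t$,
\begin{equation}\label{id1}
\E|(\Theta M)_T-(\Theta M)_t|^2=\E|D_t|^2+2\E\int_t^T\ip{D}{dK^M},
\end{equation}
and the last term is nonnegative.
\item[$(c)$] Let $N=M-M'$, $X=Y^M-Y^{M'}$ and $F=K^M-K^{M'}$. For every
stopping time $\sigma\le T$,
\begin{equation}\label{id2}
\begin{aligned}
&2(\Theta M-\Theta M',N-N_{\cdot\wedge\sigma})\\
&\qquad=\E|N_T-N_\sigma|^2+\E|X_\sigma|^2+2\E\int_\sigma^T\ip{X}{dF}.
\end{aligned}
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$, $(b)$ We drop the superscript $M$. By (\ref{dual}), the process
\[
\theta:=\E Y_0+\tilde K-\bar R
\]
is a martingale null at $0$. For bounded $\Phi\in\M^2$ we have
$\E\ip{\tilde K_T}{\Phi_T}=\E\int_0^T\ip{\Phi}{dK}$. As $\bar R_T=R_T$, this
gives $\E\ip{\theta_T}{\Phi_T}=-\E\int_0^T\ip{R}{d\Phi}$.

Let $\tau=T\wedge\inf\{s:|\theta_s|+|\bar R_s|\ge n\}$ and
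$\sigma=t\wedge\tau$. It\^o's formula with (\ref{dual}), and ordinary calculus,
yield
\begin{align*}
\E|\bar R_\tau|^2-\E|\bar R_\sigma|^2&=2\E\int_\sigma^\tau\ip{\bar R}{dK}+\E|\theta_\tau-\theta_\sigma|^2,\\
\E|R_\tau|^2-\E|R_\sigma|^2&=2\E\int_\sigma^\tau\ip{R}{dK}.
\end{align*}
We subtract and use $R-\bar R=D$:
\[
\E|\theta_\tau-\theta_\sigma|^2=\E|D_\sigma|^2-\E|D_\tau|^2+2\E\int_\sigma^\tau\ip{D}{dK}.
\]
The right side is bounded in $n$, so $\theta\in\M^2$. Since $D_T=0$, letting
$n\to\infty$ proves (\ref{id1}) with $\Theta M=\theta$.

To find the sign, put $U=(I+\eps A)^{-1}\bar Y$ and
$U^*=(\bar Y-U)/\eps\in A(U)$. These processes are bounded, continuous and
adapted. By (\ref{mon}),
\[
\E\int_t^T\ip{Y-U}{dK}\ge\E\int_t^T\ip{Y-U}{U^*}ds
=\eps\,\E\int_t^T|U^*|^2ds\ge0.
\]
The set $\overline{Dom(A)}$ is convex, so it contains $\bar Y_s$. Hence
$U\to\bar Y$ pointwise and boundedly as $\eps\to0$, and the claim follows.

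$(c)$ We use the pathwise energy equality, as in \cite[Section 2.1]{RR}. On an
interval $[\sigma,\tau]$ the function $\rho:=X-(N-N_\sigma)$ equals
$R^M-R^{M'}+N_\sigma$, and $d\rho=dF$. Substituting $N-N_\sigma=X-\rho$ in the
definition of $\int\ip{\rho}{dN}$, we obtain on every path
\begin{equation}\label{path}
-2\int_\sigma^\tau\ip{\rho}{dN}
=|N_\tau-N_\sigma|^2+|X_\sigma|^2-|X_\tau|^2+2\int_\sigma^\tau\ip{X}{dF}.
\end{equation}
Take $\tau=T\wedge\inf\{s\ge\sigma:|N_s-N_\sigma|\ge n\}$. By $(a)$, the left
side has expectation
$2(\Theta M-\Theta M',N_{\cdot\wedge\tau}-N_{\cdot\wedge\sigma})$. Since
$X_T=0$, we get (\ref{id2}) as $n\to\infty$.
\end{proof}

\begin{remark}\label{r-lip}
In the proofs of $(a)$, (\ref{id1}) and (\ref{id2}), the boundedness of
$Dom(A)$ served only to make $\|Y^M\|_T^2$ and $(1+\|D\|_T)\tv{K^M}_T$
integrable. By Gronwall's lemma and Doob's inequality, these three statements
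also hold when $A:\HH\to\HH$ is monotone and Lipschitz.
\end{remark}

\begin{theorem}\label{t-main}
Assume $(H)$.
\begin{itemize}
\item[$(a)$] $\Theta$ is a bijection of $\M^2$, weakly continuous along
segments, and
\[
2(\Theta M-\Theta M',M-M')\ge\|M-M'\|^2+\E|Y_0^M-Y_0^{M'}|^2.
\]
\item[$(b)$] $Y^M$ is adapted if and only if $\Theta M=0$. Thus (\ref{bsde})
has a unique solution $(Y^*,K^*,M^*)$. It satisfies $\E|M_T^*|^6\le C$.
\item[$(c)$] Put
$\mathbf{e}(M):=\big(\|M-M^*\|^2+\E|Y_0^M-Y_0^*|^2\big)^{1/2}$. For all
$M\in\M^2$,
\begin{equation}\label{third}
\tfrac12\,\mathbf{e}(M)\le\|\Theta M\|\le C\big(\|M-M^*\|^{1/3}+\|M-M^*\|\big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ The inequality follows from (\ref{id2}) with $\sigma=0$ and from
(\ref{mon}). On every path, $s\mapsto K^{M+sN}$ is continuous in the uniform
norm, and its variation obeys the integrable bound (\ref{var}). Therefore
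$s\mapsto(\Theta(M+sN),\Phi)$ is continuous for bounded $\Phi$. By (\ref{id1})
and (\ref{var}), $\|\Theta(M+sN)\|$ is bounded for $|s|\le1$, so the continuity
extends to all $\Phi\in\M^2$. The Browder--Minty theorem applies.

$(b)$ The equivalence is immediate from Proposition \ref{p-id}$(b)$. The
process $W:=Y^*+S''=Y_0^*+K^*-S'+M^*$ is a bounded semimartingale, and
$\int_0^t\ip{W}{dK^*}\ge-C$ by (\ref{mon}). It\^o's formula for $|W|^2$ bounds
the quadratic variation of $M^*$:
\[
[M^*]_t\le C(1+\tv{S'}_T)+2\Big|\int_0^t\ip{W}{dM^*}\Big|.
\]
If $\tau$ is a stopping time with $[M^*]_\tau$ bounded, the
Burkholder--Davis--Gundy inequality gives
$\|[M^*]_\tau\|_{L^3}\le C+C\|[M^*]_\tau\|_{L^3}^{1/2}$. Hence
$\E[M^*]_T^3\le C$, and the moment bound follows.

$(c)$ The lower bound follows from $(a)$. For the upper bound, use the notation
of Proposition \ref{p-id}$(c)$ with $M'=M^*$, and put
\[
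\mu^2:=2\|\Theta M\|\,\|N\|.
\]
Since $Y^*$ and $K^*$ are adapted, $D=X-\bar X$ and
$\E\int_0^T\ip{D}{dK^*}=0$. By (\ref{id1}) and then (\ref{id2}),
\begin{align*}
\|\Theta M\|^2&\le\E|X_0|^2+2\E\int_0^T\ip{X}{dF}-2\E\int_0^T\ip{\bar X}{dF}\\
&\le\mu^2+2\E\big[\|\bar X\|_T\tv{F}_T\big].
\end{align*}
Identity (\ref{id2}) also gives
$\E|\bar X_\sigma|^2\le\E|X_\sigma|^2\le\mu^2$ for every stopping time
$\sigma$. Taking hitting times, we find
$\mathbb{P}(\|\bar X\|_T\ge\lambda)\le\mu^2/\lambda^2$, and so
$\E\|\bar X\|_T^{3/2}\le4\mu^{3/2}$.

By (\ref{var}), $\tv{F}_T\le C(\Gamma_{M^*}+\nu(N))$, and
$\E\Gamma_{M^*}^3\le C$ by $(b)$ and (\ref{nu}). We apply H\"older's inequality
to the term with $\Gamma_{M^*}$. For the term with $\nu(N)$ we use
$\|\bar X\|_T\le C$ and (\ref{nu}). This gives
\[
\|\Theta M\|^2\le\mu^2+C\mu+C\|N\|^2.
\]
One of the three terms on the right is at least $\frac13\|\Theta M\|^2$. Hence
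$\|\Theta M\|\le C\|N\|$ or $\|\Theta M\|^3\le C\|N\|$.
\end{proof}

\begin{remark}
The residual $\Theta M$ controls the Fitzpatrick gap used in \cite{RR}. The
adapted triple $(\bar Y^M,\tilde K^M,M-\Theta M)$ satisfies the linear relation
(\ref{rev}). If $(U,L)$ is adapted, has paths in $\mathcal{A}$ and
$\E\tv{L}_T<\infty$, then
\[
\E\int_0^T\!\ip{\bar Y^M-U}{d\tilde K^M-dL}
=\E\int_0^T\!\ip{Y^M-U}{dK^M-dL}-\E\int_0^T\!\ip{D}{dK^M}.
\]
Let $\mathcal{H}$ be the Fitzpatrick function of the set of these pairs. By
(\ref{mon}) and (\ref{id1}),
\[
\mathcal{H}(\bar Y^M,\tilde K^M)-\E\int_0^T\ip{\bar Y^M}{d\tilde K^M}\le\tfrac12\|\Theta M\|^2.
\]
\end{remark}

\subsection{Galerkin approximation}

\begin{theorem}\label{t-gal}
Assume $(H)$ and let $\V$ be a closed linear subspace of $\M^2$. There is a
unique $M_\V\in\V$ such that $\Theta M_\V\perp\V$, and
\begin{equation}\label{rate}
\mathbf{e}(M_\V)\le C\dist(M^*,\V)^{3/5}.
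\end{equation}
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection on $\V$. The Browder--Minty theorem,
applied to $P\Theta$ on $\V$, gives $M_\V$. Write
$\mathbf{e}=\mathbf{e}(M_\V)$ and $d=\dist(M^*,\V)$. As in C\'ea's lemma,
\begin{equation}\label{cea}
\mathbf{e}^2\le2(\Theta M_\V,M_\V-M^*)=2(\Theta M_\V,PM^*-M^*)\le2\|\Theta M_\V\|\,d.
\end{equation}
By (\ref{third}), $\mathbf{e}^2\le C(\mathbf{e}^{1/3}+\mathbf{e})d$, so that
$\mathbf{e}\le C(d^{3/5}+d)$. Finally $d\le\|M^*\|\le C$.
\end{proof}

\begin{remark}
If $\V$ is spanned by bounded martingales $\Phi^1,\dots,\Phi^p$, then $M_\V$ is
determined by the $p$ equations (\ref{intro}), which contain only ordinary
expectations. By (\ref{path}) with $\sigma=0$ and $\tau=T$, their monotonicity
holds path by path. They therefore remain strongly monotone and uniquely
solvable when $\E$ is replaced by a sample mean, provided that the sample Gram
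matrix of $\Phi^1_T,\dots,\Phi^p_T$ is invertible.
\end{remark}

\subsection{Optimality of the exponents}

We denote by $I_E$ the convex indicator function of a closed convex set $E$.

\begin{theorem}\label{t-sharp}
In each of the two cases below there are data $A=\partial I_E$, $\xi$, $S$
satisfying $(H)$, up to a translation, and two-dimensional spaces
$\V_k\subset\M^2$ such that $d_k:=\dist(M^*,\V_k)\to0$ and the Galerkin
solutions $M^k:=M_{\V_k}$ behave as stated.
\begin{itemize}
\item[$(a)$] For a suitable set $E\subset\R^3\times\ell^2$,
\[
\frac{\|M^k-M^*\|}{d_k^{\,\beta}}\to\infty\ \ \forall\beta>\frac35,\qquad
\frac{\|\Theta M^k\|}{\|M^k-M^*\|^{\beta}}\to\infty\ \ \forall\beta>\frac13.
\]
\item[$(b)$] For the unit ball $E$ of $\R^3$, $\|M^k-M^*\|/d_k\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
A slowly turning wall can rotate the difference of two solutions with almost no
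loss of length. We use this to make $n$ orthogonal martingale increments add up
linearly.

\textit{Step 1: a scheme in $\R^3$.} Let $e_0,e_1,e_2$ be an orthonormal basis
and $\Pi=\mathrm{span}(e_1,e_2)$. Put $\alpha=1/32$,
$\gamma=\alpha^2/(1+\alpha^2)$ and
$w(u)=(e_0+\alpha u)/|e_0+\alpha u|$ for $u\in\Pi$. The \textit{move} with
unit normal $w$ and pressure $p\ge0$ is the map
\[
x\mapsto x-\max\{\ip{w}{x},-p\}\,w.
\]
It is $1$-Lipschitz and fixes $0$. For a unit vector $u\in\Pi$, a \textit{push}
is the move $(w(u),0)$ followed by the move $(e_0,p)$. If $x\in\Pi$ and
$\ip{u}{x}\le p$, the push sends $x$ to $x-\gamma\ip{u}{x}^+u\in\Pi$.

Fix $n\ge512$ and $0<\delta\le n^{-2}$, and put $\bar s=2n\delta$. Let $q$ be a
large integer and $\Delta=\pi/(2q)$. For orthonormal $v,v'\in\Pi$, the
\textit{sweep from $v$ to $v'$} consists of the pushes
\[
u_l=\sin(l\Delta)v-\cos(l\Delta)v',\qquad
p_l=\bar s\big((1-\gamma)^l+\Delta/\gamma\big),\qquad l=0,\dots,q.
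\]
Start from $x\in\Pi$ with $|x|\le\bar s$, and let $z_l$ be the $u_l$-coordinate
just before push $l$. Inductively, $z_{l+1}^+\le(1-\gamma)z_l^++\bar s\Delta$
and $z_l\le p_l$, so the point is back in $\Pi$ after every push. The total
pressure of a sweep is at most $5\bar s/\gamma$.

For $0\le s\le\bar s$ the sweep fixes $-sv$ and $sv'$. We claim that the image
of $sv$ tends to $sv'$ as $q\to\infty$. Let $y_l$ be the coordinate along
$\cos(l\Delta)v+\sin(l\Delta)v'$ before push $l$. Then $y_0=s$, $z_0=0$ and, as
long as $z_l\ge0$,
\[
y_{l+1}=y_l\cos\Delta-(1-\gamma)z_l\sin\Delta,\quad
z_{l+1}=y_l\sin\Delta+(1-\gamma)z_l\cos\Delta.
\]
For large $q$, induction gives $0\le z_l\le s\Delta/\gamma$ and
$|y_l-s|\le2ls\Delta^2/\gamma$. This proves the claim.

Given signs $\zeta_1,\dots,\zeta_{2n}$, start from $x=0$ and perform $2n$
cycles. Cycle $c$ has three parts:
\begin{itemize}
\item[$(i)$] sweep from $e_1$ to $\zeta_ce_2$;
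\item[$(ii)$] add $\delta\zeta_ce_2$ if $c\le n$, and $-\delta\zeta_ce_2$ if $c>n$;
\item[$(iii)$] sweep from $-e_2$ to $e_1$, then from $e_2$ to $e_1$.
\end{itemize}
Part $(iii)$ does not depend on the signs. In the limit $q\to\infty$ it sends
both points $\pm se_2$ to $se_1$. Let $x_c$ be the state after part $(ii)$ of
cycle $c$. For $q$ large, depending only on $n$, we have for all signs
\begin{equation}\label{ideal}
\big|x_c-\min\{c,2n-c\}\,\delta\zeta_ce_2\big|\le\delta/8.
\end{equation}
The total pressure of the scheme is at most $60n^2\delta/\gamma\le60/\gamma$.

\textit{Step 2: realization of the moves.} We drive two solutions $y$ and
$y+X$ of (\ref{gsp}) by a common input, so that $|X|$ does not increase. In a
\textit{visit}, the input carries $y$ from an interior point $o$ to the
boundary, presses it outwards, and carries it back to $o$.

In case $(a)$ take $\delta=n^{-2}$. Let $(f_j)$ be the basis of $\ell^2$. Let
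$(w_j)$ list, each infinitely often, the countably many normals that occur in
Step 1 for all $q$. Put $n_j=w_j+f_j$ and
\[
E=\{x\in\R^3\times\ell^2:\ |x|\le1,\ \ip{n_j}{x}\le0\ \ \forall j\}.
\]
Since $\ip{w_j}{e_0}\ge9/10$, the ball $\bar B(-e_0/2,1/4)$ lies in the
interior of $E$. Let $o=-\alpha e_0$. In a visit to face $j$, the input moves
linearly by $\alpha\ip{w_j}{e_0}f_j$, which brings $y$ to that face. It then
moves by $\frac p2n_j$, and finally by $-\alpha\ip{w_j}{e_0}f_j$. Throughout,
$\ip{n_i}{y}\le-\frac9{10}\alpha$ for $i\ne j$. So if $|X|\le\alpha/2$, only
face $j$ is met, and the formula for reflection in a half-space gives
\[
X\mapsto X-\tfrac12\max\{\ip{n_j}{X},-p\}\,n_j.
\]
We never visit a face twice. Then $\ip{f_j}{X}=0$ before the visit, and the
$\R^3$-component of $X$ makes exactly half of the displacement of the move
$(w_j,p)$. If we visit $r$ new faces with $w_j=w$, using the pressures
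$p,p/2,\dots,p/2^{r-1}$, it makes the fraction $1-2^{-r}$ of the displacement
of the move $(w,p)$. We take $r$ large.

In case $(b)$ let $r_0=1/2$ and $o=(1-\alpha)e_0$. The input carries $y$ along
a segment to $(1-\alpha)w$, then radially to $w$, continues by $pw$, and
carries $y$ back along the same route. If $y+X$ does not meet the sphere, then
$X$ makes exactly the move $(w,p)$. Otherwise $y+X$ slides on the sphere,
within $2|X|$ of $w$, under an input of length at most $|X|+p$. Then $X$ makes
the move up to an error $O((|X|+p)^2)=O(\bar s^2)$. With $n$ and $q$ fixed, we
take $\delta$ small.

In both cases we can thus arrange that the $\R^3$-component of $X$ satisfies
(\ref{ideal}) with $\delta/4$ in place of $\delta/8$.

\textit{Step 3: the backward equation.} Assign to the successive visits and
additions consecutive deterministic intervals, running from $T$ down to $T/2$.
Let $\zeta_c$ be the sign of the increment of a fixed scalar component of $B$
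over the interval $I_c$ of addition $c$. Let $N$ be the martingale that is
constant off the intervals $I_c$ and whose increment over $I_c$ is minus the
vector to be added. Write $N=N^++N^-$, where $N^+$ collects the cycles $c\le n$.

Let $\xi=o$. Let $S$ start at $0$, give the above inputs in reversed time
during the visits, and be constant otherwise. In real time part $(i)$ of cycle
$c$ comes after $I_c$, and part $(iii)$ is deterministic. Hence $S$ is adapted.
So is the solution of (\ref{rev}) for $M=0$, which is the time reversal of $y$.
Thus $\Theta0=0$. The solution for $M=N$ is the time reversal of $y+X$, and
$|X|\le\bar s+\delta\le\alpha/2$. We take for $S'$ the pressing part of $S$.
Then $\tv{S'}_T\le120/\gamma$ and $\|S''\|_T\le r_0/8$.

Neither solution is reflected during $I_c$. Proposition \ref{p-id}$(a)$
therefore gives
\[
(\Theta N,N^+)=\delta\sum_{c\le n}\E\ip{x_c}{\zeta_ce_2},\qquad
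(\Theta N,N^-)=-\delta\sum_{c>n}\E\ip{x_c}{\zeta_ce_2}.
\]
These numbers lie within $n\delta^2/4$ of $n(n+1)\delta^2/2$ and
$-n(n-1)\delta^2/2$ respectively. Consequently
\[
(\Theta N,N^+)\ge\frac{n^2\delta^2}2,\qquad
\chi:=\frac{(\Theta N,N)}{(\Theta N,N^+)}\in\Big]0,\frac3n\Big].
\]
Now replace $S$ by $S-\chi N^+$. As $\|\chi N^+\|_T\le3\delta\le r_0/8$, the
new term can be put in $S''$. Since $R^M$ depends only on $S-M$, the new
problem has $M^*=-\chi N^+$, and its residual at $M:=M^*+N$ is the former
$\Theta N$. By the choice of $\chi$, this residual is orthogonal to $M$. Since
$\|N^+\|=\sqrt n\,\delta$, we have in the new problem
\begin{equation}\label{sizes}
\|M^*\|\le3n^{-1/2}\delta,\qquad\|M-M^*\|=\sqrt{2n}\,\delta,\qquad
\|\Theta M\|\ge\tfrac12n^{3/2}\delta.
\end{equation}

\textit{Step 4: a single equation.} Partition $\Omega$ into events
$\Omega_k\in\F_{T/2}$ of probability $2^{-k}$, $k\ge1$. They are independent of
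everything used above. On $\Omega_k$ use the construction with $n=2^{k^2+8}$.
This defines one input $S$ satisfying $(H)$, and its martingale $M^*$. Let
$M^k$ equal $M^*+N$ on $\Omega_k$ and $M^*$ elsewhere, and let
\[
\V_k=\mathrm{span}\{\mathbf{1}_{\Omega_k}M^k,\ \mathbf{1}_{\Omega\setminus\Omega_k}M^*\}.
\]
Since $R^{M^k}=R^{M^*}$ off $\Omega_k$, Step 3 gives $\Theta M^k\perp\V_k$,
that is, $M^k=M_{\V_k}$. The three relations (\ref{sizes}) hold for $d_k$,
$\|M^k-M^*\|$ and $\|\Theta M^k\|$, with right sides multiplied by
$2^{-k/2}=n^{-o(1)}$. In case $(a)$ these right sides are $n^{-5/2+o(1)}$,
$n^{-3/2+o(1)}$ and $n^{-1/2+o(1)}$. In case $(b)$ we get
$\|M^k-M^*\|/d_k\ge n/3$.
\end{proof}

\section{Pathwise method for polyhedral BSVI}

In this section $\HH=\R^d$ and $B$ is finite dimensional. We consider the
backward stochastic variational inequality (BSVI) given by $A=\partial\varphi$,
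where
\[
(H_\varphi):\ \left\{
\begin{array}{l}
\varphi(x)=\sum_{j=1}^m\varphi_j(\ip{n_j}{x}),\quad|n_j|=1,\smallskip\\
\varphi_j:\R\to\,]-\infty,+\infty]\text{ is proper, convex and l.s.c.}
\end{array}\right.
\]
This covers reflection in any polytope, logarithmic barriers, and added
$\ell^1$ penalties. For $d=1$ it covers every operator allowed by $(H)$.

\subsection{Known results}

The next proposition is a continuous time version of known facts on polyhedral
Skorohod maps (Dupuis \& Ishii \cite{DI}, Krej\v{c}\'{\i} \& Vladimirov
\cite{KV}) and on products of relaxed projections (G\"unt\"urk \& Thao
\cite{GT}). We prove it in the form that we need.

\begin{proposition}\label{p-lin}
For unit vectors $n_1,\dots,n_m$ there is $\kappa\ge1$ with the following
properties. Let $\alpha_j\ge0$ be bounded measurable functions on $I=[s,t]$,
and $Q_ux=\sum_j\alpha_j(u)\ip{n_j}{x}n_j$.
\begin{itemize}
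\item[$(a)$] If $dz=Qz\,du$, then $\tv{z}_I^2\le\kappa^2(|z_t|^2-|z_s|^2)$.
\item[$(b)$] If $dz=Qz\,du+dg$, with $g$ continuous and $z_t=0$, then
$\sup_I|z|\le\kappa\osc_Ig$. If $g$ is absolutely continuous, then also
$\tv{z}_I\le\kappa\tv{g}_I$.
\end{itemize}
\end{proposition}

\begin{proof}
We first show that $(a)$ with constant $\kappa$ implies $(b)$ with constant
$1+\kappa$. The variation bound follows from Duhamel's formula. For the uniform
bound, let $dy=-Qy\,du$ with $|y_s|=1$. By $(a)$ in reversed time,
$\tv{y}_I\le\kappa$. Since $Q$ is symmetric,
$\ip{y_s}{z_s}=-\int_s^t\ip{y}{dg}$, and (\ref{stj}) applies.

We prove $(a)$ by induction on $m$, the case $m=0$ being trivial. The component
of $z$ orthogonal to all the $n_j$ is constant, so we may assume that they span
the space. Choose $c>0$ such that $\max_j|\ip{n_j}{x}|\ge2c|x|$ for all $x$.
Note that $|z|$ is nondecreasing. Let $z_t\ne0$ and
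$\Delta=|z_t|^2-|z_s|^2$.

Suppose first that $|z-z_t|\le c|z_t|$ on $I$. Then there is $j$ with
$|\ip{n_j}{z}|\ge c|z_t|$ on $I$. The number
$\ell:=\int_I\alpha_j|\ip{n_j}{z}|du$ satisfies $2c|z_t|\ell\le\Delta$, and so
$4c^2\ell^2\le\Delta$. Let $z'$ solve the equation without its $j$-th term,
with $z'_t=z_t$. By the induction hypothesis, with constant $\kappa'$, we have
$\tv{z-z'}_I\le\kappa'\ell$ and
\[
\tv{z'}_I^2\le\kappa'^2(|z_t|^2-|z'_s|^2)\le\kappa'^2(\Delta+2\kappa'|z_t|\ell).
\]
Hence $\tv{z}_I^2\le\kappa_1^2\Delta$, where $\kappa_1$ depends only on the
vectors.

In general, cut $I$ from right to left into maximal intervals of this kind. On
each of them, except perhaps the last, $z$ moves by $c$ times its norm at the
right end. So $|z|^2$ drops by at least the fraction $c^2/\kappa_1^2$. Summing
a geometric series gives $\tv{z}_I\le\kappa_2|z_t|$. If there is more than one
interval, then also $|z_t|^2\le\kappa_1^2c^{-2}\Delta$, which proves $(a)$.
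\end{proof}

\subsection{An inequality for anticipating integrals}

Let $N,\Phi\in\M^2$. If $X-N$ is continuous and of bounded variation, we set
\[
\int\ip{X}{d\Phi}:=\int\ip{X-N}{d\Phi}+\int\ip{N}{d\Phi},
\]
where the last term is an It\^o integral.

\begin{proposition}\label{p-key}
Let $n_1,\dots,n_m$ be unit vectors. Let $a_j(\omega,t,z)\ge0$ be progressively
measurable, nondecreasing and $L$-Lipschitz in $z\in\R$, and zero for $z\le0$.
Let $\sigma\le\tau\le T$ be stopping times, and let $X$ be the pathwise
solution on $[\sigma,\tau]$ of
\begin{equation}\label{ridge}
dX_t=\sum_{j=1}^ma_j(t,\ip{n_j}{X_t})\,n_j\,dt+dN_t,\qquad X_\tau=0.
\end{equation}
Then
\[
\E\Big|\int_\sigma^\tau\ip{X}{d\Phi}\Big|
\le C\,\E\big(|N_\tau-N_\sigma|^2+|\Phi_\tau-\Phi_\sigma|^2\big),
\]
where $C$ depends only on $n_1,\dots,n_m$.
\end{proposition}

\begin{proof}
We argue by induction on $m$. For $m=0$ the integral equals
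$\int_\sigma^\tau\ip{N-N_\sigma}{d\Phi}-\ip{N_\tau-N_\sigma}{\Phi_\tau-\Phi_\sigma}$,
and the inequalities of Davis and Doob apply. This case also takes care of the
component of $X$ orthogonal to all the $n_j$. So we assume that they span the
space.

Taking difference quotients of $a_j$ as coefficients $\alpha_j$, we can apply
Proposition \ref{p-lin} to solutions of the equation in (\ref{ridge}) and to
their differences. For an interval $I=[s,t]$, let $X^{I}$ be the solution on
$I$ that vanishes at $t$. Let $X^{I,j}$ be defined in the same way, with the
$j$-th term deleted. Then
\begin{equation}\label{remove}
\sup_I|X^I|\le\kappa\osc_IN,\qquad
\tv{X^I-X^{I,j}}_I\le\kappa\int_Ia_j(u,\ip{n_j}{X^I_u})\,du.
\end{equation}

\textit{Case 1: there is $v\ne0$ with $\ip{v}{n_j}\ge0$ for all $j$.} Then
$\ip{v}{n_j}>0$ for some $j$. Let $I=[\sigma,\tau]$. Multiplying (\ref{ridge})
by $v$ and integrating gives
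\[
\ip{v}{n_j}\int_Ia_j(u,\ip{n_j}{X_u})\,du\le(1+\kappa)|v|\osc_IN.
\]
By (\ref{remove}) and (\ref{stj}),
$|\int_I\ip{X-X^{I,j}}{d\Phi}|\le C\osc_IN\,\osc_I\Phi$. Doob's inequality and
the induction hypothesis conclude this case.

\textit{Case 2: there is no such $v$.} By compactness there is $c>0$ with
$\max_j\ip{n_j}{x}\ge3c|x|$ for all $x$. Choose constants $\lambda,\Lambda$
such that
\[
c\Lambda\ge\kappa,\qquad\min\{4c^2\lambda,\ c^2\kappa^{-2}\Lambda\}\ge2(\kappa+1).
\]
We cut $[\sigma,\tau]$ into blocks. Each will be long enough to contract $X$,
and short enough for one of the $m$ terms to be negligible. Fix $\eta>0$, put
$\sigma_0=\sigma$, and define
\begin{align*}
h_i(t)&=\eta+\osc_{[\sigma_i,t]}N+\osc_{[\sigma_i,t]}\Phi,\\
\sigma_{i+1}&=\tau\wedge\inf\Big\{t\ge\sigma_i:\
\min_j\int_{\sigma_i}^ta_j(u,\kappa h_i(t))\,du\ge\lambda h_i(t)\Big\}.
\end{align*}
These definitions do not involve the anticipating process $X$, so the
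$\sigma_i$ are stopping times. A block that ends before $\tau$ has length at
least $\lambda/(\kappa L)$. Hence $\sigma_p=\tau$ for a deterministic $p$ that
does not depend on $\eta$. Write $I_i=[\sigma_i,\sigma_{i+1}]$,
$h_i=h_i(\sigma_{i+1})$ and $x_i=|X_{\sigma_i}|$. By continuity,
\begin{equation}\label{block}
\min_j\int_{I_i}a_j(u,\kappa h_i)\,du\le\lambda h_i,\quad
\text{with equality if }\sigma_{i+1}<\tau.
\end{equation}

We claim that
\begin{equation}\label{contr}
x_i\le\max\{x_{i+1}-h_i,\ (\Lambda+\kappa)h_i\}.
\end{equation}
Put $x=x_{i+1}$, $h=h_i$ and
$\alpha_j(u)=a_j(u,\ip{n_j}{X_u})/\ip{n_j}{X_u}$, with $0/0=0$. Let $z$ solve
$dz=Qz\,du$ on $I_i$ with $z_{\sigma_{i+1}}=X_{\sigma_{i+1}}$. Then $|z|\le x$,
and $|X-z|\le\kappa h$ by Proposition \ref{p-lin}$(b)$. This proves
(\ref{contr}) if $x\le\Lambda h$.

Suppose that $x>\Lambda h$. Then $\sigma_{i+1}<\tau$. If
$\tv{z}_{I_i}\ge cx$, Proposition \ref{p-lin}$(a)$ gives
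$x^2-|z_{\sigma_i}|^2\ge c^2\kappa^{-2}\Lambda xh$. Otherwise there is $j$ with
$\ip{n_j}{z}\ge2cx$ on all of $I_i$. For this $j$ we have
$\kappa h\le\ip{n_j}{X}\le2x$, so $\alpha_j(u)\ge a_j(u,\kappa h)/(2x)$. The
equality in (\ref{block}) yields
\[
x^2-|z_{\sigma_i}|^2\ge2\int_{I_i}\alpha_j\ip{n_j}{z}^2du\ge4c^2\lambda xh.
\]
In both situations $x^2-|z_{\sigma_i}|^2\ge2(\kappa+1)xh$. Hence
$|z_{\sigma_i}|\le x-(\kappa+1)h$ and $x_i\le x-h$. This proves (\ref{contr}).

It follows that $x_i^2\le(x_{i+1}-h_i)^2+(\Lambda+\kappa)^2h_i^2$. Summing over
$i<p$ and using $x_p=0$, we obtain
\begin{equation}\label{sum}
2\sum_ix_{i+1}h_i\le\big(1+(\Lambda+\kappa)^2\big)\sum_ih_i^2.
\end{equation}

Now let $j$ attain the minimum in (\ref{block}), and write on $I_i$
\[
X=(X-X^{I_i})+(X^{I_i}-X^{I_i,j})+X^{I_i,j}.
\]
The first term has variation at most $\kappa x_{i+1}$ by Proposition
\ref{p-lin}$(a)$. The second has variation at most $\kappa\lambda h_i$ by
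(\ref{remove}) and (\ref{block}). The index $j$ is known only at the end of the
block, so we bound the third term by a sum over all indices. By (\ref{stj}),
\[
\Big|\int_{I_i}\ip{X}{d\Phi}\Big|\le(1+\kappa)x_{i+1}h_i+\kappa\lambda h_i^2
+\sum_{l=1}^m\Big|\int_{I_i}\ip{X^{I_i,l}}{d\Phi}\Big|.
\]
We sum over $i$, use (\ref{sum}) and take expectations. Doob's inequality
applies to each $h_i$, and the induction hypothesis to each $X^{I_i,l}$. Thus
\[
\E\Big|\int_\sigma^\tau\ip{X}{d\Phi}\Big|\le Cp\eta^2
+C\sum_i\E\big(|N_{\sigma_{i+1}}-N_{\sigma_i}|^2+|\Phi_{\sigma_{i+1}}-\Phi_{\sigma_i}|^2\big).
\]
We conclude by the orthogonality of martingale increments, letting $\eta\to0$.
\end{proof}

\subsection{The linear estimate}

\begin{theorem}\label{t-poly}
Assume $(H)$ and $(H_\varphi)$, with $A=\partial\varphi$. There is a constant
$C_0$, depending only on $n_1,\dots,n_m$, such that:
\begin{itemize}
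\item[$(a)$] $\frac12\,\mathbf{e}(M)\le\|\Theta M\|\le C_0\|M-M^*\|$ for all
$M\in\M^2$;
\item[$(b)$] $\mathbf{e}(M_\V)\le2C_0\dist(M^*,\V)$ for every closed linear
subspace $\V\subset\M^2$.
\end{itemize}
\end{theorem}

\begin{proof}
In view of (\ref{third}) and (\ref{cea}), only the upper bound in $(a)$ has to
be proved. Let $\beta_j^\eps$ be the Yosida approximation of
$\partial\varphi_j$, and
\[
A^\eps(x)=\sum_j\beta_j^\eps(\ip{n_j}{x})\,n_j.
\]
This is the Lipschitz gradient of a convex function that increases to $\varphi$
as $\eps\downarrow0$, so its resolvents converge to those of $A$. Since
$[-r_0,r_0]\subset int(Dom(\varphi_j))$, the operators $A^\eps$ satisfy
(\ref{ball}) uniformly in $\eps$. We mark with $\eps$ the objects built from
$A^\eps$. Remark \ref{r-lip} applies to them.

For $A^\eps$, equation (\ref{bsde}) is a backward equation for $Y+S$ with a
Lipschitz generator and square integrable data. By Pardoux \& Peng \cite{PP} it
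has an adapted solution $(Y^\eps,M^\eps)$. Then $\Theta_\eps M^\eps=0$ by
(\ref{id1}). For $M\in\M^2$, the difference $X=Y^{M,\eps}-Y^\eps$ vanishes at
$T$ and satisfies
\[
dX_t=\sum_jb_j(t,\ip{n_j}{X_t})\,n_j\,dt+dN_t,
\]
where $N=M-M^\eps$ and
$b_j(t,z)=\beta_j^\eps(\ip{n_j}{Y^\eps_t}+z)-\beta_j^\eps(\ip{n_j}{Y^\eps_t})$.
After splitting each $b_j$ into its positive and negative parts, this is
(\ref{ridge}) for the $2m$ vectors $\pm n_j$. For bounded $\Phi$ we have
$(\Theta_\eps M,\Phi)=-\E\int_0^T\ip{X}{d\Phi}$. Proposition \ref{p-key}, used
with $\|\Phi\|=\|N\|$, together with (\ref{id2}), gives
\begin{equation}\label{epsb}
\tfrac12\|M-M^\eps\|\le\|\Theta_\eps M\|\le C_0\|M-M^\eps\|.
\end{equation}

It remains to let $\eps\to0$. By Proposition \ref{p-det},
$(Y^{M,\eps},K^{M,\eps})\to(Y^M,K^M)$ uniformly on every path, and
\begin{equation}\label{dom}
\|Y^{M,\eps}\|_T\le C\,\Gamma_M,\qquad\tv{K^{M,\eps}}_T\le C\,\Gamma_M^2,
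\end{equation}
with $C$ independent of $\eps$. Take first $M=M^*$. Since
$\Gamma_{M^*}\in L^3$, we have $\|Y^{M^*,\eps}-Y^*\|_T\to0$ in $L^3$. As $Y^*$
is adapted, Doob's inequality gives
$\|Y^{M^*,\eps}-\bar Y^{M^*,\eps}\|_T\to0$ in $L^3$. By (\ref{id1}),
(\ref{dom}) and H\"older's inequality, $\|\Theta_\eps M^*\|\to0$. Hence
$M^\eps\to M^*$ in $\M^2$ by (\ref{epsb}).

Next let $M$ and $\Phi$ be bounded. By (\ref{dom}) and dominated convergence,
$(\Theta_\eps M,\Phi)\to(\Theta M,\Phi)$. So (\ref{epsb}) yields
$\|\Theta M\|\le C_0\|M-M^*\|$. This extends to all $M\in\M^2$, because
$\Theta$ maps strongly convergent sequences to weakly convergent ones.
\end{proof}

\begin{remark}
By Theorem \ref{t-sharp}$(b)$, the finiteness of the set of directions cannot
be replaced by smoothness or uniform convexity of the domain. We have not
determined the best exponent in (\ref{rate}) for a fixed finite dimension
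$d\ge2$. The examples that give $3/5$ use more and more coordinates.
\end{remark}

\end{document}
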